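# Unavoidable Logarithms in Data-dependent Regret Bounds for Online Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic tabular Markov decision processes (MDPs) with known transitions and bandit feedback, Li, Tsuchiya and Yamanishi (2026a) bound the regret by $\sqrt{SAX\log T}$ plus a lower-order term, where $X$ is any of five measures of the loss sequence. We decide, for each measure, whether the logarithm is needed.

It is needed for the loss $L^\star$ of the best policy, although multi-armed bandits have no such factor. The minimax regret under $L^\star\le L$ is $\Theta(\sqrt{SAL\log(eHT/L)})$ for $T$ up to nearly exponential in $S$. The same rate holds for the path length against adaptive adversaries. Removing $T$ from the first-order bound has a polynomial price: for every $L>0$, the best guarantee independent of $T$ is $S\sqrt{AL}+S^2A$, up to a factor $\log(SA)$. For the other three measures, one parameter-free algorithm removes the logarithm from the leading term.

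The lower bounds use an MDP in which states of geometrically decreasing probability share one pool of actions through an expander network. The learner must explore the pool again at every scale.

## 1 Introduction

Consider a learner who plays $T$ episodes of an MDP with $S$ states, $A$ actions and $H$ layers. The transitions are known, the losses may change between episodes, and only the losses on the realized trajectory are revealed. The worst-case regret is $\tilde\Theta(\sqrt{HSAT})$ (Zimin and Neu, 2013).

Data-dependent bounds replace $HT$ by a quantity that is small on benign loss sequences. Lee et al. (2020) and Dann et al. (2023) did this with the loss $L^\star$ of the best policy. Li et al. (2026a) proved
$$\mathrm{Reg}_T\lesssim\sqrt{SAX\log T}+HSA\log T \tag{1}$$
for five choices of $X$: the quantities $L^\star$ and $HT-L^\star$, a second-order measure $Q_\infty$, the path length $V_1$, and a total variance $\mathbb VT$. Their lower bounds contain no logarithm. Later work extends data-dependent guarantees to unknown transitions (Li et al., 2026b).

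The factor $\log T$ in (1) comes from the log-barrier regularizer, and in simpler problems it is avoidable. For $A$-armed bandits, Zhang (2026) achieves $O(\sqrt{AL^\star}+A)$, matching the lower bound of Gerchinovitz and Lattimore (2016). For semi-bandits, which include MDPs with deterministic transitions, Bubeck and Sellke (2020) obtain nearly optimal first-order bounds that do not involve $T$. We therefore ask:

*Can the dependence on the number of episodes be removed from data-dependent regret bounds for tabular MDPs?*

### Contributions of This Paper

**Table 1.** Leading terms of the regret. The ranges of validity are given in Sections 4 and 5.

| Measure $X$ | Upper bound, Li et al. (2026a) | Lower bound, Li et al. (2026a) | **This work** |
|---|---|---|---|
| $L^\star$ | $\sqrt{SAX\log T}$ | $\sqrt{SAX}$ | $\Theta(\sqrt{SAX\log(eHT/X)})$ |
| $L^\star$, uniformly in $T$ | none | $\sqrt{SAX}$ | $\tilde\Theta(S\sqrt{AX})$ |
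| $V_1$ | $\sqrt{SAX\log T}$ | $\sqrt{HX}$ | $\Theta(\sqrt{SAX\log(eHT/X)})$ |
| $Q_\infty$, $\mathbb VT$ | $\sqrt{SAX\log T}$ | $\sqrt{SAX}$ | $O(\sqrt{SAX})$ |
| $HT-L^\star$ | $\sqrt{SAX\log T}$ | none | $O(\sqrt{SAX})$ |

Our main result, Theorem 5.1, answers the question negatively for $L^\star$ and $V_1$. In its range, the leading term of (1) is optimal up to a constant whenever $X\le HT^{0.99}$. The logarithm keeps growing until it is nearly $S$. Consequently, no algorithm has regret
$$\sqrt{SAL^\star}\,\mathrm{polylog}(S,A,H,L^\star)+\mathrm{poly}(S,A,H)$$
for all $T$.

Section 4 gives the matching upper bounds. It also shows that the logarithm can be removed from the leading term for the other three measures. Those three control the loss fluctuations under *every* policy. In contrast, $L^\star$ permits large fluctuations at states that the best policy rarely visits.

## 2 Preliminaries

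**Notation.** We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$. Logarithms are natural unless a base is shown. Squares of vectors are taken coordinatewise, and $\mathrm{kl}$ is the Bernoulli relative entropy.

**Episodic tabular MDPs.** We use the model of Li et al. (2026a). The $S$ states are divided into $H$ layers, and the first layer is $\{s_0\}$. Each state has $A\ge2$ actions. A known kernel $P$ moves the learner from each layer to the next. We index state-action pairs by $i$ and put $n=SA$.

The occupancy measure $q^\pi(i)$ is the probability that policy $\pi$ visits $i$. These measures form a polytope $\Omega$, and each has total mass $H$. For the upper bounds we delete unreachable states, which can only decrease the bounds.

**Protocol.** In episode $t$, the adversary chooses $\ell_t\in[0,1]^n$ and the learner simultaneously chooses a policy $\pi_t$. Let $\mathbb I_t(i)$ indicate that $i$ is visited. The learner sees its trajectory and the losses of the visited pairs. The adversary may be randomized and may depend on earlier episodes. It is *oblivious* if it ignores the learner's play. The regret is
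$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle q^{\pi_t},\ell_t\rangle-L^\star,\qquad L^\star=\min_\pi\mathbb E\sum_{t=1}^T\langle q^\pi,\ell_t\rangle .$$

## 3 Complexity Measures and Minimax Regret

Write $\ell(h)$ for the restriction of $\ell$ to layer $h$. Besides $L^\star$ and $HT-L^\star$, Li et al. (2026a) use
$$Q_\infty=\min_{y\in[0,1]^n}\mathbb E\sum_{t,h}\|\ell_t(h)-y(h)\|_\infty^2,\qquad V_1=\mathbb E\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1 .$$

In the *stochastic regime with corruption*, $\ell_t$ is a modification of a vector $\ell'_t\in[0,1]^n$. This vector is drawn independently of the past from a fixed law with mean $\mu$ and coordinatewise variance $\sigma^2$. The relevant measures are
$$\mathbb V=\max_\pi\langle q^\pi,\sigma^2\rangle,\qquad \mathcal C=\mathbb E\sum_{t,h}\|\ell_t(h)-\ell'_t(h)\|_\infty .$$

For a measure $X$ and a budget $L$, define the minimax regret
$$\mathfrak R^X_T(L)=\sup_P\ \inf_{\text{learner}}\ \sup_{\text{adversary}:\,X\le L}\mathrm{Reg}_T .$$
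Here $P$ has $H$ layers, at most $S$ states and $A$ actions. The learner knows $P$, $T$ and $L$.

## 4 Global Optimization

### 4.1 Algorithm

Let $\bar q$ maximize $\sum_i\log q(i)$ over $\Omega$. First-order optimality gives
$$\sum_i q(i)/\bar q(i)\le n\qquad\text{for all }q\in\Omega. \tag{2}$$
Fix $\gamma\in(0,1]$ and put
$$\lambda=\log\frac e\gamma,\qquad \iota=\log\Big(e+\frac{HT}{n}\Big),\qquad \phi(q)=\sum_i\log\Big(1+\sqrt{\tfrac{q(i)}{\gamma\bar q(i)}}\Big).$$
The regularizer $-\phi$ behaves like the log-barrier above $\gamma\bar q$ and like the negative $1/2$-Tsallis entropy below it.

**Algorithm 1.** Set $w_1=1$. In each episode $t$:

1. Let $\psi_t(q)=-2\sum_i\log q(i)-8w_t\phi(q)$, and compute
$$q_t=\arg\min_{q\in\Omega}\Big\{\Big\langle q,\sum_{r<t}\hat\ell_r+m_t\Big\rangle+\psi_t(q)\Big\}.$$
2. Play $\pi_t(a\mid s)\propto q_t(s,a)$ and set
$$\hat\ell_t(i)=m_t(i)+\frac{\mathbb I_t(i)(\ell_t(i)-m_t(i))}{q_t(i)}.$$
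3. Set $w_{t+1}=w_t+\zeta_t/(n\lambda)$, where
$$\omega_t(i)=\Big(1+\frac{w_t}{1+\sqrt{\gamma\bar q(i)/q_t(i)}}\Big)^{-1},\qquad \zeta_t=\sum_i\omega_t(i)\mathbb I_t(i)(\ell_t(i)-m_t(i))^2 .$$

We use two choices of the prediction $m_t$. The *last observation* is the most recent loss seen at $i$, and is initially $0$. The *weighted mean* is
$$m_t(i)=\frac{\sum_{r<t}\alpha_r(i)\ell_r(i)}{1+\sum_{r<t}\alpha_r(i)},\qquad \alpha_t(i)=w_t\,\omega_t(i)\,\mathbb I_t(i).$$

The optimistic framework and the estimator are as in Wei and Luo (2018) and Li et al. (2026a). The last-observation predictor is from Wei and Luo. Pogodin and Lattimore (2019) combined the Tsallis entropy with a log-barrier for bandits.

### 4.2 Regret Upper Bounds

**Theorem 4.1.** *Algorithm 1 has the following guarantees.*

*(a) Let $X=L^\star$ with the weighted mean, or $X=V_1$ with the last observation. If $0<L\le HT$, $X\le L$ and $\gamma=L/(HT)$, then*
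$$\mathrm{Reg}_T\lesssim\sqrt{SAL\log(eHT/L)}+SA\log(eHT/L).$$

*(b) With $\gamma=1$ and the weighted mean,*
$$\mathrm{Reg}_T\lesssim\sqrt{SA\min\{HT-L^\star,\,Q_\infty\}}+SA\iota .$$
*In the stochastic regime with corruption, the same algorithm satisfies $\mathrm{Reg}_T\lesssim\sqrt{SA(\mathbb VT+\mathcal C)}+SA\iota$.*

Part (b) needs no tuning. Its leading terms match the lower bounds of Li et al. (2026a, Section 6). For $HT-L^\star$, pad their hard instance with unit losses in place of zero losses.

The next bound does not depend on $T$. Its proof is nonconstructive.

**Theorem 4.2.** *Let $\Lambda_1=S\log A$. For all $T$ and all $L>0$,*
$$\mathfrak R_T^{L^\star}(L)\le7\sqrt{SA\Lambda_1L}+6SA\Lambda_1 .$$

The two theorems are proved in Appendices A and B.

## 5 Regret Lower Bounds

Throughout this section, $S$ exceeds a sufficiently large absolute constant and
$$13\log_A(SA)\le H\le S/2. \tag{3}$$
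Some restriction on the shape is necessary. For example, if $H=S$, the problem consists of $H$ separate bandits, and Zhang (2026) gives regret $O(\sqrt{SAL^\star}+SA)$. Put
$$\Lambda_0=\frac{S}{\log_A(SA)}=\frac{\Lambda_1}{\log(SA)} .$$
We have not optimized numerical constants.

**Theorem 5.1.** *Let $\Lambda=\min\{\log(eHT/L),\Lambda_0\}$, and suppose $10^5SA\Lambda\le L\le HT$. There is a kernel on which every learner suffers*
$$\mathrm{Reg}_T\gtrsim\sqrt{SA\Lambda L}$$
*against some oblivious adversary with $L^\star\le L$. The same bound holds against some adaptive adversary with $V_1\le L$.*

**Theorem 5.2.** *For every $L>0$ there is a kernel such that, for all sufficiently large $T$, every learner suffers $\mathrm{Reg}_T\gtrsim SA\Lambda_0$ against some oblivious adversary with $L^\star\le L$.*

Together with Section 4, these results give the minimax rates.

**Corollary 5.3.** *In the range of Theorem 5.1, if $\log(eHT/L)\le\Lambda_0$, then*
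$$\mathfrak R^X_T(L)=\Theta\Big(\sqrt{SAL\log(eHT/L)}\Big)\qquad\text{for }X\in\{L^\star,V_1\}.$$
*Moreover, for every $L>0$,*
$$\sqrt{SA\Lambda_0L}+SA\Lambda_0\ \lesssim\ \sup_T\mathfrak R_T^{L^\star}(L)\ \lesssim\ \sqrt{SA\Lambda_1L}+SA\Lambda_1 .$$

For the last lower bound, use Theorem 5.1 with large $T$ when $L\ge10^5SA\Lambda_0$, and Theorem 5.2 otherwise.

**Remark 5.4.** If $L^\star=0$, regret $SA$ is attainable: play any policy that cannot reach a pair at which a positive loss has been seen. So the rate jumps from at most $SA$ at $L=0$ to nearly $S^2A$ at arbitrarily small positive $L$.

**The hard instance.** There are $M\asymp\Lambda$ entry states, and entry $k$ is visited with probability $2^{-k}$. All entries lead to one pool of actions, which we call arms.

In phase $k$, the adversary hides a slightly better arm in the pool. The phase lasts long enough for entry $k$ to be visited about $L/M$ times. Afterwards, the route from entry $k$ to its arm becomes free, and later entries must pay a toll to join that route.

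A single policy sends every entry to the arm of its own phase. It pays only $O(L/M)$ per phase, because its frequently used routes are already free. The learner could explore from the frequent entries, but each such trial gives up a free route and costs a constant. It therefore faces $M$ fresh bandit problems with $\Omega(SA)$ arms each, for a total regret of
$$M\sqrt{SAL/M}=\sqrt{SAML}.$$

Two additions give the full parameter range. An expander network keeps the routes disjoint when $A$ is small. Copies placed in series give the dependence on $HT/L$.

Running successive bandit problems against one comparator that wins them all is familiar from bandits with expert advice (Seldin and Lugosi, 2016). There the advice changes over time. Here the kernel is fixed, and the separation of scales takes the place of changing advice. The proofs are in Appendix C.

## 6 Conclusion

The logarithm in the leading term of (1) is necessary for $L^\star$ and $V_1$, and removable for $HT-L^\star$, $Q_\infty$ and $\mathbb VT$. First-order bounds that hold uniformly in $T$ lose a factor of nearly $\sqrt S$.

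Three limitations remain. Our bounds that are uniform in $T$ differ by $\sqrt{\log(SA)}$ in the leading term. The path-length lower bound uses an adaptive adversary. Finally, we do not prove gap-dependent guarantees for Algorithm 1.

## A Regret Analysis of Algorithm 1 (deferred from Section 4)

### A.1 Auxiliary Lemmas

We use the standard inequality for optimistic follow-the-regularized-leader, in the form of Li et al. (2026a, Lemma C.1) with $m_{T+1}=0$. Let $D_\psi$ denote the Bregman divergence. For every $u\in\Omega$ with positive coordinates,
$$
\begin{aligned}
\sum_t\langle q_t-u,\hat\ell_t\rangle\le{}&\psi_1(u)-\psi_1(q_1)+\sum_t\big[(\psi_{t+1}-\psi_t)(u)-(\psi_{t+1}-\psi_t)(q_{t+1})\big]\\
&+\sum_t\big[\langle q_t-q_{t+1},\hat\ell_t-m_t\rangle-D_{\psi_t}(q_{t+1},q_t)\big].
\end{aligned}\tag{4}
$$

**Lemma A.1.** *The $t$-th term of the last sum in (4) is at most $\zeta_t$.*

*Proof.* Fix $i$. Let $f$ be the $i$-th summand of $\psi_t$, and put $b=\gamma\bar q(i)$. Differentiation gives
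$$f''(y)=\frac2{y^2}+4w_t\frac{1+\frac12\sqrt{b/y}}{(y+\sqrt{by})^2}\ \ge\ \kappa(y):=\frac2{y^2}+\frac{2w_t}{y(y+\sqrt{by})}.$$
Let $x=q_t(i)$ and $z=\hat\ell_t(i)-m_t(i)$. Then $|z|\le1/x$ and $\kappa(x)=2/(x^2\omega_t(i))$.

The function $y\mapsto z(x-y)-D_f(y,x)$ is concave. Its derivative at $2x$ is nonpositive, because $f'(2x)-f'(x)\ge1/x$. It therefore suffices to bound it on $(0,2x]$, where $f''\ge\kappa(x)/4$. There it is at most
$$\frac{2z^2}{\kappa(x)}=\omega_t(i)\mathbb I_t(i)(\ell_t(i)-m_t(i))^2 .$$
Sum over $i$. ∎

**Lemma A.2.** *For either predictor, $\mathrm{Reg}_T\le3n\iota+9n\lambda\,\mathbb E[w_{T+1}]$, and*
$$n\lambda w_{T+1}^2\le n\lambda+3\sum_t\langle\alpha_t,(\ell_t-m_t)^2\rangle. \tag{5}$$

*Proof.* By (2) and Jensen's inequality, $0\le\phi\le n\log(1+\gamma^{-1/2})\le n\lambda$ on $\Omega$.

Let $q^\star$ attain $L^\star$. Take $u=(1-\beta)q^\star+\beta\bar q$ with $\beta=n/(n+HT)$. Replacing $q^\star$ by $u$ costs at most $\beta HT\le n$. By the definition of $\bar q$,
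$$\sum_i\log\frac{q_1(i)}{u(i)}\le n\log\frac1\beta\le n\iota .$$
So the terms on the right of (4), other than the last sum, total at most $2n\iota+8n\lambda w_{T+1}$. By Lemma A.1, the last sum is at most $\sum_t\zeta_t\le n\lambda w_{T+1}$. The estimator is unbiased, and the first claim follows.

Since $\zeta_t\le H\le n$, we have $w_{t+1}\le w_t+1\le2w_t$. Hence $w_{t+1}^2-w_t^2\le3w_t\zeta_t/(n\lambda)$. Summing gives (5). ∎

**Lemma A.3.** *For every $y\in[0,1]^n$, the weighted mean satisfies*
$$\sum_t\langle\alpha_t,(\ell_t-m_t)^2\rangle\le\sum_t\langle\alpha_t,(\ell_t-y)^2\rangle+n+2n\iota\,w_{T+1}.$$

*Proof.* Fix a coordinate and omit it from the notation. Let
$$N_t=1+\sum_{r\le t}\alpha_r,\qquad \Phi_t=\min_x\Big\{x^2+\sum_{r\le t}\alpha_r(\ell_r-x)^2\Big\}.$$
The minimizer defining $\Phi_{t-1}$ is $m_t$, so
$$\Phi_t-\Phi_{t-1}=\min_x\{N_{t-1}(x-m_t)^2+\alpha_t(\ell_t-x)^2\}=\alpha_t\Big(1-\frac{\alpha_t}{N_t}\Big)(\ell_t-m_t)^2 .$$
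Using $\alpha_t\le w_{T+1}$ and $\sum_t\alpha_t/N_t\le\log N_T$, we obtain
$$\sum_t\alpha_t(\ell_t-m_t)^2\le1+\sum_t\alpha_t(\ell_t-y)^2+w_{T+1}\log N_T .$$
Finally, $w_{T+1}\le1+HT/n$ and $\sum_iN_T(i)\le n+w_{T+1}HT$. Jensen's inequality gives $\sum_i\log N_T(i)\le2n\iota$. ∎

### A.2 Proof of Theorem 4.1

Given the past and the losses of episode $t$, the mean of $\alpha_t(i)$ is
$$w_t\omega_t(i)q_t(i)\le q_t(i)+\sqrt{\gamma\bar q(i)q_t(i)}\le2(q_t(i)+\gamma\bar q(i)). \tag{6}$$

For the weighted mean, put $\Xi=\sum_t\langle\alpha_t,(\ell_t-y)^2\rangle$. By (5) and Lemma A.3,
$$n\lambda w_{T+1}^2\le4n\lambda+3\Xi+6n\iota w_{T+1}.$$
Solving this inequality gives $n\lambda w_{T+1}\le6n\iota+\sqrt{n\lambda(4n\lambda+3\Xi)}$. Lemma A.2, Jensen's inequality and (6) now give, for every fixed $y$,
$$\mathrm{Reg}_T\lesssim\sqrt{n\lambda\,\mathcal E(y)}+n(\lambda+\iota),\qquad \mathcal E(y)=\mathbb E\sum_t\langle q_t+\gamma\bar q,(\ell_t-y)^2\rangle. \tag{7}$$

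**Part (a).** Here $\gamma HT=L$ and $n\iota\le n\lambda+n\log(1+L/n)\le n\lambda+\sqrt{nL}$.

For $X=L^\star$, we have $\mathcal E(0)\le\mathrm{Reg}_T+2L$. Substitute this into (7) and solve for $\mathrm{Reg}_T$.

For $X=V_1$, the triangle inequality between consecutive visits gives
$$\mathbb E\sum_t\langle q_t,(\ell_t-m_t)^2\rangle\le\mathbb E\sum_{t,i}\mathbb I_t(i)|\ell_t(i)-m_t(i)|\le n+V_1 .$$
By (6), the sum in (5) has mean at most $2(n+2L)$. Apply Lemma A.2 and Jensen's inequality.

**Part (b).** Now $\lambda=1$, and we may assume $\mathrm{Reg}_T\ge0$. Apply (7) with three choices of $y$.

- If $y$ attains $Q_\infty$, then $\mathcal E(y)\le2Q_\infty$, since occupancy measures have mass one on each layer.
- The learner and $\bar q$ both have expected loss at least $L^\star$. Hence $\mathcal E(\mathbf 1)\le\mathbb E\sum_t\langle q_t+\bar q,\mathbf 1-\ell_t\rangle\le2(HT-L^\star)$.
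- Since $(\ell_t-\mu)^2\le2(\ell_t'-\mu)^2+2|\ell_t-\ell'_t|$, we have $\mathcal E(\mu)\le4(\mathbb VT+\mathcal C)$. ∎

## B Proof of Theorem 4.2 (deferred from Section 4)

We follow the minimax and information-theoretic route of Bubeck et al. (2015), Russo and Van Roy (2016), and Bubeck and Sellke (2020). The exploration rule is a form of inverse gap weighting (Abe and Long, 1999). It combines the first-order scaling of Foster and Krishnamurthy (2021) with the policy covers of Foster et al. (2021). All policies in this appendix are deterministic.

**Lemma B.1.** *Let $\mu\in[0,1]^n$ and $\varepsilon\in(0,1/2]$. There are policies $\pi^0,\dots,\pi^n$ and a probability vector $(p_0,\dots,p_n)$ with the following property. Put $\rho_i=p_iq^{\pi^i}(i)$. For every policy $\pi$ and every $\nu\in[0,1]^n$,*
$$\frac{1-\varepsilon}{1+\varepsilon}\sum_{j=0}^np_j\langle q^{\pi^j},\mu\rangle\le\langle q^\pi,\nu\rangle+\frac n\varepsilon\,\mathcal D,\qquad \mathcal D=\sum_{i=1}^n\rho_i\big(\sqrt{\mu(i)}-\sqrt{\nu(i)}\big)^2 .$$

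*Proof.* Let $\pi^0$ minimize $\langle q^\pi,\mu\rangle$, with value $v$. If $v=0$, take $p_0=1$.

Otherwise, put $u=(1-\varepsilon)v$ and $\Delta(\pi)=\langle q^\pi,\mu\rangle-u\ge\varepsilon v$. For $i\ge1$, define
$$\pi^i\in\arg\max_\pi\frac{q^\pi(i)}{\Delta(\pi)},\qquad p_i=\frac{\varepsilon v}{n\Delta(\pi^i)}\le\frac1n,$$
and give the remaining probability to $\pi^0$. The mixture has loss at most $v+\sum_{i\ge1}p_i\Delta(\pi^i)=(1+\varepsilon)v$. So the left side of the claim is at most $u$.

Let $a=\langle q^\pi,\mu\rangle$ and $b=\langle q^\pi,\nu\rangle$. By the choice of $\pi^i$, we have $\rho_i\ge\varepsilon v\,q^\pi(i)/(n(a-u))$. The triangle inequality in $L^2(q^\pi)$ then gives
$$(\sqrt a-\sqrt b)^2\le\sum_iq^\pi(i)\big(\sqrt{\mu(i)}-\sqrt{\nu(i)}\big)^2\le\frac{n(a-u)}{\varepsilon v}\mathcal D .$$
We also have the identity
$$u(\sqrt a-\sqrt b)^2-(a-u)(u-b)=(u-\sqrt{ab})^2\ge0 .$$
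Since $a>u$ and $u\le v$, these two displays imply $u-b\le n\mathcal D/\varepsilon$. ∎

*Proof of Theorem 4.2.* The learner can round each observed loss randomly to $\{0,1\}$, preserving its mean. So we may assume binary losses.

Consider the following finite zero-sum game. The opponent chooses a comparator $\pi^\circ$ and a rule mapping past play to losses. The learner chooses a rule mapping its observations to policies. The payoff is
$$\mathbb E\sum_t\Big\langle\frac{1-\varepsilon}{1+\varepsilon}q^{\pi_t}-q^{\pi^\circ},\ell_t\Big\rangle .$$
We claim that the value is at most $n\Lambda_1/\varepsilon$. By the minimax theorem, it suffices to achieve this against each known mixed strategy of the opponent. By Kuhn's theorem, the resulting minimax learner can be implemented with fresh randomness in each episode.

Let $\mathcal H_t$ be the learner's history before episode $t$, and set
$$\mu_t=\mathbb E[\ell_t\mid\mathcal H_t],\qquad \nu_t=\mathbb E[\ell_t\mid\mathcal H_t,\pi^\circ].$$
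The learner applies Lemma B.1 to $\mu_t$, draws $J\sim p$, and plays $\pi^J$.

Given $\mathcal H_t$, the events "$J=i$ and pair $i$ is visited" are disjoint, have probabilities $\rho_{t,i}$, and are independent of $(\pi^\circ,\ell_t)$. The $i$-th event reveals $\ell_t(i)$. By data processing, the mutual information satisfies
$$I(\pi^\circ;\mathcal H_{t+1}\mid\mathcal H_t)\ge\mathbb E\sum_i\rho_{t,i}\,\mathrm{kl}(\nu_t(i),\mu_t(i))\ge\mathbb E\sum_i\rho_{t,i}\big(\sqrt{\mu_t(i)}-\sqrt{\nu_t(i)}\big)^2 .$$
By the chain rule, the left sides sum to at most $\log(A^S)=\Lambda_1$. Lemma B.1 with $\pi=\pi^\circ$ and $\nu=\nu_t$ proves the claim.

The minimax learner thus has expected loss at most $\frac{1+\varepsilon}{1-\varepsilon}(L^\star+n\Lambda_1/\varepsilon)$. Hence $\mathrm{Reg}_T\le4\varepsilon L+3n\Lambda_1/\varepsilon$. Take $\varepsilon=\min\{1/2,\sqrt{n\Lambda_1/L}\}$. ∎

## C Proofs of Regret Lower Bounds (deferred from Section 5)

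Fix an integer $M\ge1$ and a number $\delta\le1/2$ such that $1/\delta$ is an integer. Put
$$D=\lceil\log_A(2M)\rceil,\qquad K=4MDA,\qquad g=2200MD .$$

### C.1 The Routing Network

Marcus et al. (2018) prove the following. For all $d\ge3$ and $W$, there is a $d$-regular bipartite multigraph with $W$ vertices on each side whose biadjacency matrix has norm at most $2\sqrt{d-1}$ on vectors orthogonal to $\mathbf 1$.

Take $W=8M$ and $d=128A$. For a set $B$ of right vertices, let $\Gamma(B)$ be the set of left vertices that send at least half of their edges into $B$.

**Lemma C.1.** *If $|B|\le2M$, then $|\Gamma(B)|\le|B|/(2A)$.*

*Proof.* Let $\mathsf P$ be the biadjacency matrix divided by $d$, and let $x=\mathbf 1_B-(|B|/W)\mathbf 1$. Then $\|\mathsf Px\|_2^2\le4|B|/d$. Each coordinate of $\mathsf Px$ indexed by $\Gamma(B)$ is at least $1/2-1/4$. Hence $|\Gamma(B)|\le64|B|/d$. ∎

The network has columns $0,\dots,D$, each a copy of $\{1,\dots,W\}$. Consecutive columns are joined by this multigraph. The next lemma adapts the blocked-vertex argument for nonblocking networks (Arora et al., 1996).

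**Lemma C.2.** *To each family $\mathcal P$ of at most $M$ paths from column $0$ to column $D$, one can assign a set $\mathrm{Bl}(\mathcal P)$ of vertices of column $0$ such that:*

1. *$|\mathrm{Bl}(\mathcal P)|\le M/2$, and $\mathrm{Bl}(\mathcal P)$ can only grow when paths are added.*
2. *Every other vertex of column $0$ reaches more than $2M$ vertices of column $D$ by paths that avoid the vertices of $\mathcal P$ in columns $1,\dots,D$.*

*Proof.* Let $U_j$ be the set of vertices of $\mathcal P$ in column $j$. Define
$$B_D=U_D,\qquad B_j=U_j\cup\Gamma(B_{j+1})\quad(1\le j<D),\qquad \mathrm{Bl}(\mathcal P)=\Gamma(B_1).$$
These sets are monotone in $\mathcal P$. By Lemma C.1 and backward induction, $|B_j|\le M+M/2\le2M$. Hence $|\Gamma(B_1)|\le M/2$.

Let $v\notin\mathrm{Bl}(\mathcal P)$ and $R_0=\{v\}$. Let $R_{j+1}$ be the set of neighbors of $R_j$ outside $B_{j+1}$. No vertex of $R_j$ lies in $\Gamma(B_{j+1})$, so $R_j\subseteq\Gamma(R_{j+1})$. If $|R_D|\le2M$, repeated use of Lemma C.1 gives $1=|R_0|\le2M/(2A)^D<1$, a contradiction. ∎

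### C.2 The Hard Instance

**One gadget.** A gadget has the following parts. In its binary trees, action $1$ leads to the left child and all other actions lead to the right child.

- The *bypass* is a chain with one state in each layer of the gadget after the first. All its actions continue along the chain.
- The *root* moves to entry $k$ with probability $\delta^k$ for $k=1,\dots,M$, and otherwise to the bypass, whatever the action.
- At *entry* $k$, action $1$ leads to vertex $k$ of column $0$. The other actions lead to the bypass.
- Each vertex of columns $0,\dots,D-1$ is a complete binary tree with $128$ leaves. The $128A$ pairs at its leaves implement the outgoing edges of the vertex.
- Each vertex of column $D$ is the smallest complete binary tree with at least $2D$ leaves. The pairs at these leaves are the *arms*.

A tree in column $D$ has fewer than $8D$ states and at most $D+1$ levels. So a gadget has at most $9D+3\le12D$ layers. Its number of states is at most
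$$12D+1+M+255\cdot8MD+64MD\le g .$$

**The MDP.** Suppose that
$$2g\le S\qquad\text{and}\qquad12D\le H-1. \tag{8}$$
Define
$$G_0=\Big\lfloor\frac S{2g}\Big\rfloor,\qquad G_1=\min\Big\{G_0,\Big\lfloor\frac{H-1}{12D}\Big\rfloor\Big\},\qquad G_2=\Big\lfloor\frac{G_0}{G_1}\Big\rfloor,\qquad G=G_1G_2 .$$
Place $G_1$ rows in series, each consisting of $G_2$ gadgets. The state $s_0$ leads to a uniformly random root of the first row. The last layer of each row leads to a uniformly random root of the next row. After the final row, a chain fills any remaining layers.

This uses at most $Gg+H\le S$ states. Since $G\ge G_0/2\ge S/(8g)$ and $S\ge2H$,
$$GK\ge\frac{SA}{4400},\qquad G_1\ge\frac H{2g}. \tag{9}$$

**Routes.** Before play starts, process $k=1,\dots,M$ independently in each gadget. Let $\mathcal P$ be the family of network paths chosen so far.

- If $k\in\mathrm{Bl}(\mathcal P)$, call $k$ *closed*. Route $k$ goes from entry $k$ into the bypass.
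- Otherwise, call $k$ *open*. By Lemma C.2, at least $2M\cdot2DA=K$ arms are reachable from entry $k$ while avoiding $\mathcal P$. Fix $K$ such *candidates*, and one such route to each, by a deterministic rule. Draw a candidate $i_k$ uniformly. Let route $k$ be its route, and add the network path to $\mathcal P$.

Every closed $k$ lies in the final set $\mathrm{Bl}(\mathcal P)$, so at least $M/2$ indices are open. Distinct routes share no state outside the bypass. Hence one deterministic policy $\pi^\circ$ follows all routes in all gadgets.

**Losses.** Fix an integer $\tau\ge8$ and $\varepsilon\in(0,1/2]$. Phase $k$ lasts $G_2\delta^{-k}\tau$ episodes. In this phase, entry $k$ of each gadget is visited $\tau$ times in expectation.

All losses are zero outside the gadgets and after phase $M$. During phase $k$, they are also zero in every gadget where $k$ is closed.

Suppose $k$ is open in a gadget. Call the root, the bypass and the states of routes $1,\dots,k-1$ (including their entries) *free*. During phase $k$:

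- A pair that leads from a non-free state to a free state of the gadget has loss $1/2$. We call this a *toll*.
- An arm at a non-free state has an independent Bernoulli loss. Its mean is $1/2-\varepsilon$ for $i_k$, and $1/2$ otherwise.
- All other pairs have loss zero.

This adversary is oblivious.

### C.3 Regret in One Phase

**Lemma C.3.** *Assume one of the following:*

*(i) $\tau\ge K$ and $\varepsilon=\frac1{16}\sqrt{K/\tau}$;*

*(ii) $8\le\tau\le K/8$ and $\varepsilon=\frac12$.*

*Fix a gadget and condition on its routes $1,\dots,k-1$. Suppose that $k$ is open. In this gadget and phase, the learner's expected loss exceeds that of $\pi^\circ$ by at least $\varepsilon\tau/4$.*

*Proof.* Let $Y$ count the episodes of the phase that pass through an entry $j\ge k$ of the gadget. Regardless of the learner, $Y$ is binomial, and $\mathbb EY\le\tau/(1-\delta)\le2\tau$.

*The comparator.* Routes $j<k$ have zero loss. Route $k$ has mean loss $1/2-\varepsilon$. A route $j>k$ either pays one toll and stays in the bypass, or avoids all free states and ends at an arm other than $i_k$. So, for every choice of the routes, the expected loss of $\pi^\circ$ is
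$$\tfrac12\mathbb EY-\varepsilon\tau. \tag{10}$$

*The learner.* A *pull* is a visit, during this phase, to an arm at a non-free state of the gadget. Let $U$ count the pulls in episodes not counted by $Y$. Let $N$ count all pulls of $i_k$.

Each episode counted by $Y$ passes through a non-free entry, so it pays a toll or makes a pull. The learner's expected loss is therefore at least $\frac12\mathbb E[Y+U]-\varepsilon\mathbb EN$.

Let $Z_i$ count the pulls of $i$ among the first $2\tau$ pulls. There are at most $Y+U$ pulls in total, so
$$N\le Z_{i_k}+U+(Y-\mathbb EY)_+ .$$
Also $\mathbb E(Y-\mathbb EY)_+\le\frac12\sqrt{\operatorname{Var}Y}\le\frac12\sqrt{2\tau}\le\tau/4$. Subtracting (10), the excess loss is at least
$$\big(\tfrac12-\varepsilon\big)\mathbb EU+\varepsilon\big(\tfrac34\tau-\mathbb EZ_{i_k}\big).$$
It remains to show that $\mathbb EZ_{i_k}\le\tau/2$.

*Finding the good arm.* We use the change of measure of Auer et al. (2002). Stop the learner's history after the episode of the $2\tau$-th pull, or at the end of the phase if that comes first. Let $\mathbb P_i$ be its law when $i_k=i$. Let $\mathbb P_0$ be its law when all candidates have mean $1/2$ in this phase.

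The tolls, the earlier phases and the other gadgets do not depend on $i_k$. So these laws differ only through the losses observed at pulls of $i$. Note that $\sum_iZ_i\le2\tau$.

In case (i), the chain rule gives
$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\mathbb E_0[Z_i]\,\mathrm{kl}(\tfrac12,\tfrac12-\varepsilon)\le4\varepsilon^2\mathbb E_0[Z_i].$$
By Pinsker's and Jensen's inequalities, and since $K\ge8$,
$$\frac1K\sum_i\mathbb E_iZ_i\le\frac{2\tau}K+2\tau\sqrt{\frac{4\varepsilon^2\tau}K}\le\frac\tau4+\frac\tau4 .$$

In case (ii), the laws agree until $i$ is first pulled, so $\mathbb P_i(Z_i\ge1)=\mathbb P_0(Z_i\ge1)$. Hence
$$\frac1K\sum_i\mathbb E_iZ_i\le\frac{2\tau}K\sum_i\mathbb P_0(Z_i\ge1)\le\frac{4\tau^2}K\le\frac\tau2 .\qquad∎$$

Sum Lemma C.3 over gadgets and open phases, and average over the routes. If all phases fit into $T$ episodes, then for every learner some fixed choice of routes satisfies
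$$\mathrm{Reg}_T\ge\frac{GM\varepsilon\tau}8 . \tag{11}$$

### C.4 Proof of Theorem 5.1

Take $\delta=1/2$, case (i) of Lemma C.3, and
$$M=\Big\lceil\frac\Lambda{8800}\Big\rceil,\qquad \tau=\Big\lfloor\frac L{10^5GM}\Big\rfloor .$$

**Size.** Since $1\le\Lambda\le S$ and $S$ is large, we have $M\le\Lambda$ and $2M\le S$. Thus $D\le\log_A(SA)$, and (3) gives $12D\le H-1$. If $M=1$, then $D=1$ and $2g=4400\le S$. If $M\ge2$, then $M\le\Lambda_0/4400$, and again $2g\le S$. So (8) holds.

The assumption on $L$ gives $L/(10^5GM)\ge SA/G\ge2gA$. Hence $\tau\ge gA\ge K$ and $GM\tau\gtrsim L$.

**Time.** We have $D\le2^M$ and $4^M\le4e^\Lambda\le4eHT/L$. By (9), the total length of the phases is at most
$$2^{M+1}G_2\tau\le\frac{2^{M+1}L}{10^5G_1M}\le0.088\cdot\frac{2^MDL}H\le0.088\cdot4e\,T\le T .$$

**First-order bound.** By (10), $L^\star\le GM\tau\le L$. By (9) and (11),
$$\mathrm{Reg}_T\ge\frac{GM\sqrt{K\tau}}{128}=\frac{\sqrt{GK\cdot M\cdot GM\tau}}{128}\gtrsim\sqrt{SA\Lambda L}.$$

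**Path-length bound.** We modify the losses using the resampling device of Bubeck et al. (2019). In each gadget and open phase:

1. Draw all Bernoulli losses at the start of the phase.
2. After a pull, redraw only the loss of the pulled arm.
3. After the $2\tau$-th pull, replace all losses by their means for the rest of the phase.

Given the routes and the learner's history, every current loss has the same mean as before. Each of the first $2\tau$ pulls still returns a fresh sample. Given the history, observations in other gadgets still have the same law under $\mathbb P_0$ and $\mathbb P_i$. These are the only properties of the losses used in Lemma C.3, so (11) remains valid.

For each gadget and phase, there are at most $2\tau$ changes of a single coordinate. There are also at most two changes of the whole gadget: the switch to the means, and the end of the phase. Therefore
$$V_1\le GM(2\tau+2gA)\le4GM\tau\le L .\qquad∎$$

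### C.5 Proof of Theorem 5.2

Take $M=\lceil\Lambda_0/8800\rceil$, so that (8) holds as above. Since $\Lambda_0\ge S/\log_2(2S)$ and $S$ is large, $K\ge64$. Use case (ii) of Lemma C.3 with $\tau=\lfloor K/8\rfloor$.

By (10), the expected loss of $\pi^\circ$ in each gadget and phase is at most
$$\frac\tau2\Big(\frac1{1-\delta}-1\Big)\le\delta\tau .$$
Choose $\delta\le L/(GM\tau)$. Then $L^\star\le L$. For every $T$ large enough to contain all phases, (9) and (11) give
$$\mathrm{Reg}_T\ge\frac{GM\tau}{16}\gtrsim GKM\gtrsim SA\Lambda_0 .\qquad∎$$
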